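# The rank assumption in the Powell–Yuan trust region algorithm: counterexamples and a remedy

Claude

*Autonomous unpublished manuscript*

The trust region algorithm of Powell and Yuan uses Fletcher's differentiable penalty function, and its theory requires independent constraint gradients throughout a convex set that contains all iterates and trial points. We show that one point of dependence, which the iterates never approach, can destroy global convergence. On a polynomial problem in two variables, with bounded matrices and from an open set of starting points, every limit point is feasible and regular but none is a Kuhn–Tucker point. Such a failure occurs for every multiplier function that is locally bounded at regular points and exact at regular Kuhn–Tucker points, including the regularized one that Powell and Yuan suggested. For that function, and for bounded iterates and matrices, we prove global convergence when all feasible points are regular. If increases in the penalty parameter are withdrawn after rejected steps, no rank assumption is needed: some limit point is a Fritz John point or an infeasible stationary point. Superlinear convergence is retained under the original local assumptions.

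*Key words:* Equality constrained optimization, exact penalty functions, linear dependence, nonconvergence, trust regions.

## 1. Introduction

We study the problem

$$\text{minimize } f(x),\quad x\in\mathbb R^n,\qquad\text{subject to } c(x)=0, \tag{1.1}$$

where $f$ and $c:\mathbb R^n\to\mathbb R^m$ have continuous second derivatives. We write $g=\nabla f$, we let $A$ be the $n\times m$ matrix of constraint gradients, and we let $P$ be the orthogonal projector onto the null space of $A^T$. Norms are Euclidean, and a subscript $k$ indicates evaluation at the iterate $x_k$.

A point is *regular* if $A$ has rank $m$ there, and *singular* otherwise. We call it *critical* if it is

(i) a regular Kuhn–Tucker point,

(ii) a feasible singular point, or

(iii) an infeasible point at which $Ac=0$.

Types (i) and (ii) together are the Fritz John points, and type (iii) consists of the infeasible stationary points of $\|c\|^2$. When no constraint qualification is assumed, the usual requirement on an algorithm is that bounded iterates should have a critical limit point.

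Powell and Yuan (1991) combine the subproblem of Celis, Dennis and Tapia (1985) with the penalty function of Fletcher (1970),

$$\phi(x;\sigma)=f(x)-\lambda(x)^Tc(x)+\sigma\|c(x)\|^2, \tag{1.2}$$

where $\lambda(x)$ is the least squares multiplier. They prove global and superlinear convergence. Their analysis assumes that the iterates and trial points lie in a compact convex set of regular points. In their Section 5 they regard dependent gradients as unlikely when $m<n$, and they suggest as a remedy the function

$$\lambda^\theta(x)=\big(A^TA+\theta\|c\|^2I\big)^{-1}A^Tg,\qquad \theta>0. \tag{1.3}$$

The original choice is $\lambda^0$. They leave open whether their theorems extend to $\theta>0$.

Trust region methods that use nondifferentiable penalty functions do not need a rank assumption (Burke, 1992; Yuan, 1995). For augmented Lagrangian merit functions, El-Alem (1999) removes it from the theory of Dennis, El-Alem and Maciel (1997), but the multiplier estimates are taken to be bounded, which neither $\lambda^0$ nor $\lambda^\theta$ guarantees. Regularized multiplier functions are used in exact penalty functions by Lucidi (1992) and by Estrin, Friedlander, Orban and Saunders (2020). The well known failures of Wächter and Biegler (2000) and of Byrd, Marazzi and Nocedal (2004) concern line searches, while in the trust region example of Yuan (1998) one of the limit points is stationary.

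Our purpose is to find how far the rank assumption can be relaxed. The answer depends on what is done with an increase in $\sigma$ when the step that caused it is rejected. The table states whether an infinite run with bounded iterates and bounded matrices must have a critical limit point.

| Multiplier function | Increase kept (published rule) | Increase withdrawn |
|---|---|---|
| $\lambda^0$ | No, even if all feasible points are regular | No, even if all feasible points are regular |
| $\lambda^\theta$, $\theta>0$ | Yes if all feasible points are regular; no in general | Yes |

Moreover, under the published rule no other exact multiplier function, as defined in Section 2, gives the answer "yes" for all problems. A single problem, whose constraint is $x_1x_2=0$, defeats all of them.

The algorithm is stated in Section 2 and the examples are constructed in Section 3. Sections 4 and 5 treat global and superlinear convergence, and Section 6 comments on the results.

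## 2. The algorithm

We call $\lambda(\cdot)$ an *exact multiplier function* if it is defined and locally bounded on the set of regular points, and if it equals the Lagrange multiplier at every regular Kuhn–Tucker point. It may depend on the problem in any way. For continuous $\lambda$, the gradient of (1.2) at a feasible point is $g-A\lambda$, so the second condition is necessary for Kuhn–Tucker points to be stationary points of $\phi$. Each $\lambda^\theta$ with $\theta\ge0$ is exact.

Let $0<b_2\le b_1<1$ be fixed. Given $x_k$, a symmetric matrix $B_k$ and a radius $\Delta_k$, the trial step $d_k$ is a global solution of

$$\text{minimize } q_k(d)=g_k^Td+\tfrac12d^TB_kd\quad\text{subject to}\quad\|c_k+A_k^Td\|\le\zeta_k,\quad\|d\|\le\Delta_k, \tag{2.1}$$

where

$$\min_{\|d\|\le b_1\Delta_k}\|c_k+A_k^Td\|\le\zeta_k\le\min_{\|d\|\le b_2\Delta_k}\|c_k+A_k^Td\|. \tag{2.2}$$

We put $x_k^+=x_k+d_k$, $\lambda_k^+=\lambda(x_k^+)$, $\hat d_k=P_kd_k$ and $\bar d_k=d_k-\hat d_k$. The predicted change in $\phi$ is built from the quantities

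$$V_k=\|c_k\|^2-\|c_k+A_k^Td_k\|^2, \tag{2.3}$$

$$L_k=(g_k-A_k\lambda_k)^Td_k+\tfrac12d_k^TB_k\hat d_k-(\lambda_k^+-\lambda_k)^T(c_k+\tfrac12A_k^Td_k). \tag{2.4}$$

We distinguish the penalty parameter $\rho_k$ that an iteration inherits from the value $\sigma_k$ that it uses.

*Step 0.* Choose $x_1$, $B_1$, $\Delta_1>0$ and $\rho_1>0$, and set $k=1$.

*Step 1.* Stop if $x_k$ is critical. Otherwise compute $d_k$, and stop if $\lambda(x_k^+)$ is undefined.

*Step 2.* Set $D_k=L_k-\sigma_kV_k$, where

$$\sigma_k=\begin{cases}\rho_k,&L_k\le\frac12\rho_kV_k,\\ \max\{2\rho_k,\,2L_k/V_k\},&\text{otherwise.}\end{cases} \tag{2.5}$$

*Step 3.* Let $r_k=[\phi(x_k^+;\sigma_k)-\phi(x_k;\sigma_k)]/D_k$. If $r_k>0$, accept the step by setting $x_{k+1}=x_k^+$. Otherwise reject it by setting $x_{k+1}=x_k$. Let

$$\Delta_{k+1}=\begin{cases}\max\{\Delta_k,4\|d_k\|\},&r_k>0.9,\\ \Delta_k,&0.1\le r_k\le0.9,\\ \min\{\Delta_k/4,\|d_k\|/2\},&r_k<0.1.\end{cases} \tag{2.6}$$

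*Step 4.* Define $\rho_{k+1}$ by one of the following rules, choose $B_{k+1}$, increase $k$ by one and return to Step 1.

- **Rule K (keep):** $\rho_{k+1}=\sigma_k$.
- **Rule W (withdraw):** $\rho_{k+1}=\sigma_k$ if the step was accepted, and $\rho_{k+1}=\rho_k$ if it was rejected.

With $\lambda^0$ and Rule K this is the iteration of Powell and Yuan, formula (2.5) being a rearrangement of their (2.8)–(2.9). They terminate when

$$\|c_k\|+\|g_k-A_k\lambda_k\|\le\varepsilon. \tag{2.7}$$

In all our examples the left-hand side of (2.7) is bounded away from zero.

The iteration is well defined. If $c_k\neq0$, then $A_kc_k\ne0$, so $V_k>0$. If $c_k=0$, then $V_k=0$ and $L_k=q_k(d_k)<0$. In both cases we have

$$L_k\le\tfrac12\sigma_kV_k,\qquad D_k\le-\tfrac12\sigma_kV_k,\qquad D_k<0. \tag{2.8}$$

For $\theta>0$, the function $\lambda^\theta$ is undefined only at feasible singular points, so either exit from Step 1 delivers a critical point. We therefore consider infinite runs. Direct substitution gives the identity

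$$\begin{aligned}(r_k-1)D_k={}&[f(x_k^+)-f_k-g_k^Td_k]-(\lambda_k^+)^T[c(x_k^+)-c_k-A_k^Td_k]\\&-\tfrac12(\lambda_k^+-\lambda_k)^TA_k^Td_k-\tfrac12d_k^TB_k\hat d_k\\&+\sigma_k\big(\|c(x_k^+)\|^2-\|c_k+A_k^Td_k\|^2\big).\end{aligned} \tag{2.9}$$

## 3. Examples of nonconvergence

In the first example, a trial point falls close to the singular point once in every three iterations. It is rejected, but its large multiplier raises $\sigma_k$ to the order of $\|c_k\|^{-2}$. A reduction in a tiny constraint violation then pays for a long step that makes no progress.

Write $x=(t,z)$, and let $F$ be the monic polynomial of degree ten that satisfies the Hermite conditions

$$\begin{gathered}F(0)=100,\qquad F'(0)=-30,\\ (F,F',F'',F''')(2)=(0,-1,1,0),\qquad (F,F',F'',F''')(3)=(0,3,1,0).\end{gathered} \tag{3.1}$$

For $a\in\{0,1\}$ we define

$$f(x)=F(t),\qquad c(x)=tz+a\,e(t),\qquad e(t)=(t-2)^3(t-3)^3(5t+2). \tag{3.2}$$

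Since $e'(0)=0$, the gradient $\nabla c=(z+ae'(t),\,t)$ vanishes only at the origin. Since $e(0)=432$, the origin is feasible if $a=0$ and infeasible if $a=1$. Each problem has a regular global solution, because $F$ attains its least value at a nonzero $t$. The points $(2,0)$ and $(3,0)$ are feasible and regular, and $\|Pg\|$ takes the values 1 and 3 there.

We treat three cases together.

**(A)** $a=1$ and $\lambda=\lambda^0$.

**(B)** $a=0$ and $\lambda=\lambda^\theta$ for any $\theta\ge0$.

**(C)** $a=0$ and $\lambda$ is any exact multiplier function.

In cases (A) and (B), $B_k$ may be either the identity or the exact Hessian $\nabla^2f(x_k)-\lambda_k\nabla^2c(x_k)$. In case (C) we take $B_k=(F'(t_k)/t_k)I$ if $t_k>5/2$, and $B_k=I$ otherwise. In the next two lemmas, the order symbols refer to $z\to0$.

**Lemma 3.1.** *Let $x_k=(t,z)$, where $z\neq0$ is small and $t=\xi+O(z)$ with $\xi\in\{2,3\}$. Put $\xi'=0$ if $\xi=3$, and $\xi'=3$ if $\xi=2$. Write $d_k=(u,w)$. If $\Delta_k=4$, then $u=\xi'-t+O(z^2)$. If $\Delta_k=1$ and $\xi=3$, then $u=-1+O(z^2)$ and $\|d_k\|=1$. In both situations*

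$$z+w=-zu/t+O(z^2),\qquad V_k=c_k^2,\qquad L_k=F'(t)u+\tfrac12u^2-\tfrac12\lambda_k^+c_k+O(z). \tag{3.3}$$

**Proof.** We have $F'(t)=t-\xi'+O(z^3)$, $F''(t)=1+O(z^2)$, $c_k=tz+O(z^3)$ and $\nabla c(x_k)=(z+O(z^2),\,t)$. The multiplier $\lambda_k$ is bounded, and in cases (A) and (B) formula (1.3) shows that it is $O(z)$. Since $e''(t)=O(z)$, all our choices of $B_k$ satisfy

$$(B_k)_{11}=1+O(z^2),\qquad (B_k)_{12}=O(z),\qquad (B_k)_{22}=O(1).$$

The linearized constraint has a solution of length $O(z)$, so $\zeta_k=0$ and $V_k=c_k^2$. This constraint expresses $w$ as an affine function of $u$ whose coefficients are $O(z)$, and it gives the first formula in (3.3).

After elimination of $w$, the objective function of (2.1) is a constant plus

$$(t-\xi'+O(z^2))\,u+\tfrac12(1+O(z^2))\,u^2,$$

and $u$ ranges over an interval with end points $\pm\Delta_k+O(z^2)$. The assertions about $u$ and $\|d_k\|$ follow. The formula for $L_k$ comes from (2.4), because $A_k^Td_k=-c_k$ and $\bar d_k=O(z)$. □

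**Lemma 3.2.** *In each of the three cases there is $\delta>0$ such that, under Rule K, the conditions*

$$|t_k-3|<|z_k|<\delta,\qquad\Delta_k=4,\qquad\rho_kc_k^2<10 \tag{3.4}$$

*imply the same conditions for the index $k+3$. Further, with $z=z_k$, we have $x_{k+1}=x_k$, $x_{k+2}=(2,0)+O(z)$ and $x_{k+3}=(3,-z/6)+O(z^2)$.*

**Proof.** We follow the three iterations, noting that $c_k=3z+O(z^2)$.

*Iteration $k$.* Lemma 3.1 gives $x_k^+=(0,z)+O(z^2)$, so $\nabla c(x_k^+)=(z,0)+O(z^2)$. We claim that

$$\lambda_k^+=-30/z+O(1). \tag{3.5}$$

In cases (A) and (B) this follows from (1.3), because $\theta c(x_k^+)^2$ is zero in the first case and $O(z^6)$ in the second. In case (C), the unconstrained minimizer of $q_k$ is $(-t_k,0)$, and it satisfies both constraints of (2.1). Hence $x_k^+=(0,z)$ exactly. This is a regular Kuhn–Tucker point with multiplier $-30/z$, so (3.5) holds for every exact multiplier function.

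Equations (3.3) and (3.5) yield $L_k=-9+\frac92+45+O(z)=\frac{81}2+O(z)$. Since $\rho_kV_k<10$, formula (2.5) sets $\sigma_k$ to a value $\sigma$ that satisfies

$$\sigma c_k^2=81+O(z). \tag{3.6}$$

Thus $\phi(x_k;\sigma)=81+O(z)$. If $a=0$, then $c(x_k^+)=O(z^3)$, so $\phi(x_k^+;\sigma)=100+O(z)$. If $a=1$, then $c(x_k^+)\to432$ and $\sigma$ is of order $z^{-2}$, while $\lambda_k^+=O(z^{-1})$, so $\phi(x_k^+;\sigma)\to+\infty$. In either event the step is rejected, $\Delta_{k+1}=1$ and $\rho_{k+1}=\sigma$.

*Iteration $k+1$.* Now $\|d_{k+1}\|=1$, and the trial point is $(t_k-1,\,z/3)+O(z^2)$. There $c=2z/3+O(z^2)$, so $\phi=4+O(z)$. The multiplier at this point is bounded, so $L_{k+1}=-\frac52+O(z)$ and $\sigma$ is unchanged. Therefore

$$r_{k+1}=\frac{81-4}{81+5/2}+O(z)=\frac{154}{167}+O(z)>0.9.$$

The step is accepted, and $\Delta_{k+2}=4$ exactly.

*Iteration $k+2$.* Lemma 3.1 with $\xi=2$ gives the trial point $(3,-z/6)+O(z^2)$. There $c=-z/2+O(z^2)$, so both $\sigma c^2$ and $\phi$ are $\frac94+O(z)$. Again $\sigma$ is unchanged, because $L_{k+2}=-\frac12+O(z)$. Hence

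$$r_{k+2}=\frac{4-9/4}{4+1/2}+O(z)=\frac7{18}+O(z).$$

The step is accepted and $\Delta_{k+3}=4$. All the conditions (3.4) are restored if $\delta$ is small enough. □

**Theorem 3.3.** *Apply the algorithm with Rule K, $\Delta_1=4$ and any $\rho_1>0$ to problem (3.2), in any of the cases (A), (B) and (C). There is a nonempty open set of starting points for which the run is infinite, the iterates and the matrices $B_k$ are bounded, and the limit points of $\{x_k\}$ are exactly $(2,0)$ and $(3,0)$. Both are feasible and regular, and neither is a Kuhn–Tucker point.*

**Proof.** Reduce $\delta$ so that $\rho_1c^2<10$ on the open set $\{(t,z):|t-3|<|z|<\delta\}$, and apply Lemma 3.2 repeatedly. □

Problem (3.2) is special. The next theorem shows that, with $\lambda^0$, failure cannot be excluded by perturbing the problem, as long as arbitrary bounded matrices are allowed. Here $\Omega$ is the closed ball of radius 5 about the origin.

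**Theorem 3.4.** *Let $m=1$, $n\ge3$ and $\lambda=\lambda^0$, and use Rule K with any $\Delta_1\ge7$ and $\rho_1>0$. There is a nonempty open set of pairs $(f,c)$ in $C^2(\Omega)\times C^2(\Omega)$ with the following properties. The function $f$ is strictly convex, and every feasible point in $\Omega$ is regular. For a suitable starting point and suitable matrices $B_k$ with eigenvalues in $[\frac17,2]$, the run is infinite and stays in $\Omega$. Its limit points are all feasible and regular, and none is a Kuhn–Tucker point.*

**Proof.** Write $x=(t,y,z,x')$ with $x'\in\mathbb R^{n-3}$, and let $i$ be the first coordinate vector. We take a small neighbourhood of the pair

$$f^0=\tfrac12\|x-\tfrac52i\|^2,\qquad c^0=tz+t^2y+y^2+\|x'\|^2+E(t),$$

where $E(t)=(t-2)^2(t-3)^2(t-4)^2(13t+6)$. Since $E'(0)=0\neq E(0)$, the origin is the only singular point of $c^0$, and it is infeasible. Hence the first two assertions hold near $(f^0,c^0)$. Also $\nabla^2c^0(0)$ is nonsingular, and for $j=2,3,4$ we have

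$$c^0(ji)=0,\qquad\nabla c^0(ji)=(0,j^2,j,0),\qquad\nabla^2c^0(ji)\,i=(E''(j),2j,1,0), \tag{3.7}$$

with $E''(j)>0$.

Put $\ell(x,\tilde x)=c(x)+\nabla c(x)^T(\tilde x-x)$. For $(f,c,\tau)$ near $(f^0,c^0,0)$, we define points $s(\tau)$, $p(\tau)$, $u(\tau)$, $v(\tau)$ near $0$, $3i$, $2i$, $4i$ by solving in turn the four systems

$$\begin{aligned}&\nabla c(s)+\tau^2g(s)=0;\\&c(p)=\tau,\qquad\ell(p,s(\tau))=0;\\&c(u)=\tau/4,\qquad\ell(p(\tau),u)=0;\\&c(v)=\tau/16,\qquad\ell(u(\tau),v)=0,\qquad\ell(v,p(\tau/64))=0.\end{aligned} \tag{3.8}$$

At $(f^0,c^0,0)$ they are solved by $0$, $3i$, $2i$ and $4i$. There the first Jacobian is $\nabla^2c^0(0)$, and the rows of the other three Jacobians are

$$\{\nabla c^0(3i),\,-3\nabla^2c^0(3i)i\},\qquad\{\nabla c^0(2i),\,\nabla c^0(3i)\},\qquad\{\nabla c^0(4i),\,\nabla c^0(2i),\,-\nabla^2c^0(4i)i\}.$$

Each set is linearly independent by (3.7). We restrict the displacement of each unknown to the span of the corresponding rows. The implicit function theorem then provides solutions that depend continuously on $(f,c,\tau)$.

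We prescribe four trial steps: from $p(\tau)$ to $s(\tau)$, from $p(\tau)$ to $u(\tau)$, from $u(\tau)$ to $v(\tau)$, and from $v(\tau)$ to $p(\tau/64)$. For each such step $d$, with $g$ evaluated at its initial point, we take

$$B=I-\frac{dd^T}{d^Td}-\frac{gg^T}{g^Td}.$$

At $(f^0,c^0,0)$ we have $g^Td<0$, and the four matrices differ from $I$ only in their first diagonal elements, which are $\frac16$, $\frac12$, $\frac14$ and $\frac32$. So the eigenvalue bounds hold nearby. Since $Bd=-g$ and $c+\nabla c^Td=0$, the step $d$ is the unique solution of (2.1) whenever $\|d\|\le\Delta_k$. We may assume that the four lengths are within $0.01$ of 3, 1, 2 and 1.

Now fix $(f,c)$, let $\tau>0$ be small, and suppose that $x_k=p(\tau)$ and $\Delta_k\ge7$. The first line of (3.8) gives $\lambda^0(s(\tau))=-\tau^{-2}$, so $L_k=1/(2\tau)+O(1)$. By (2.8), the number $S=\sigma_k\tau^2$ is at least $1/(2\tau)$. Since $c(s(\tau))$ is bounded away from zero, it follows that

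$$\phi(s(\tau);\sigma_k)-\phi(p(\tau);\sigma_k)=\sigma_k\big(c(s(\tau))^2-\tau^2\big)+O(\tau^{-2})>0.$$

The step is rejected, and $\Delta_{k+1}\ge1.4$.

On the next three steps $L=O(1)$, and $\sigma_kV$ takes the values $S$, $S/16$ and $S/256$. Therefore the penalty parameter is unchanged. Each step divides $c$ by four, so each ratio is $\frac{15}{16}+O(1/S)>0.9$. The successive new radii are at least $3.9$, $7.9$ and $7.9$, so all three steps fit in their trust regions. Thus $x_{k+4}=p(\tau/64)$ and $\Delta_{k+4}\ge7$.

By induction, the limit points are $p(0)$, $u(0)$ and $v(0)$. They are feasible and regular. At each of them a limiting step satisfies $\nabla c^Td=0$ and $g^Td<0$, so none is a Kuhn–Tucker point. □

Both constructions depend on rejected steps. Our last example has none, so it shows that Rule W is insufficient without regularization.

**Theorem 3.5.** *Let $\lambda=\lambda^0$, $B_k=I$, $\rho_1>0$ and $1<\Delta_1<1/b_1$. There is a polynomial problem with $n=3$, $m=2$ and a strictly convex quadratic objective function, whose only critical point is its regular solution, and on which the algorithm behaves as follows under either rule. From a suitable starting point, every step is accepted, the iterates are bounded, and $\|c_k\|\ge1$ for all $k$.*

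**Proof.** Put $\eta=\frac12(1-b_1\Delta_1)^2$, write $x=(t,z,y)$, and let

$$f=(t-\tfrac12)^2+\tfrac14z^2+\tfrac12y^2,\qquad c=\big(h(t),\;1+\eta(t^2z+\tfrac13z^3)\big)^T,$$

where $h(0)=-2$ and $h'(t)=1+(1-t)^2+50t^2(1-t)^2$. Then $h(1)=1$, $h'(0)=2$ and $h'(1)=1$. The singular points are those with $t=z=0$, where $Ac=(-4,0,0)\ne0$. The feasible set is a line parallel to the $y$-axis. Hence the solution is the only critical point.

Let $x_k=(t,z,0)$, where $t\in\{0,1\}$ and $z>0$ is small. The unconstrained minimizer $-g_k$ of $q_k$ leads to $(1-t,\,z/2,\,0)$. As $z\to0$, its length and its linearized residual $\|c_k-A_k^Tg_k\|$ both tend to one. On the other hand, for both values of $t$, (2.2) gives

$$\zeta_k^2\ge(1-b_1\Delta_1)^2+(1-\eta)^2+o(1)=1+\eta^2+o(1)$$

if $\Delta_k=\Delta_1$. Therefore $d_k=-g_k$. Also $g_k=A_k\lambda_k$ and $\hat d_k=0$, so only the last term of (2.4) remains. The multiplier is bounded when $t=1$. When $t=0$ it is $(-\frac12,\Lambda)$, where $\Lambda=1/(2\eta z)$.

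Suppose that $x_k=(0,z,0)$, $\Delta_k=\Delta_1$ and $\rho_k\le\Lambda/5$. Then $L_k\sim\Lambda$ and $V_k\to4$, so $\sigma_k\sim\Lambda/2$ and $D_k\sim-\Lambda$. The step changes $\|c\|^2$ from about 5 to about 2, so the change in $\phi$ is asymptotic to $\Lambda-\frac32\Lambda$. Hence $r_k\to\frac12$.

The next trial point is $(0,z/4,0)$, where the second multiplier is $4\Lambda$. Thus $L_{k+1}\sim-4\Lambda$, $V_{k+1}\to1$ and $\sigma_{k+1}=\sigma_k$, which gives

$$r_{k+1}\to\frac{-4+3/2}{-4-1/2}=\frac59.$$

Both steps are accepted and the radius is unchanged. Further, $\rho_{k+2}\sim\Lambda/2$ is less than $4\Lambda/5$, so our supposition holds again with $z/4$ in place of $z$. It holds at $k=1$ if $z$ is small, and the theorem follows by induction. □

## 4. Global convergence

Throughout this section $\lambda=\lambda^\theta$ with $\theta>0$, the run is infinite, and $\{x_k\}$ and $\{B_k\}$ are bounded. Let $K$ be the closure of the set of iterates, and let $Z$ be the closed set of feasible singular points. The radius grows only after an accepted step, so $\Delta_k\le\Delta^*=\max\{\Delta_1,4\operatorname{diam}K\}$. In particular, the trial points are bounded.

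The lemmas are proved under the following hypothesis, from which we shall obtain a contradiction.

**Assumption 4.1.** $K$ contains no critical point.

Fix any $\delta>0$ with $2\delta\le\operatorname{dist}(K,Z)$, where distances to the empty set are infinite. We call iteration $k$ *safe* if $\operatorname{dist}(x_k^+,Z)\ge\delta$. An iteration is safe if its step is accepted, or if $\|d_k\|\le\delta$. The function $\lambda^\theta$ is continuously differentiable outside $Z$, so it is Lipschitz continuous on compact sets that do not meet $Z$. Hence

$$\|\lambda_k^+-\lambda_k\|=O(\|d_k\|)\quad\text{on safe iterations.} \tag{4.1}$$

Here and below, the constants are independent of $k$. The comparison step in the next proof is adapted from the proof of Theorem 3.9 of Powell and Yuan (1991).

**Lemma 4.2.** *There are positive constants $m_1$ and $m_2$ such that every safe iteration satisfies*

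$$L_k\le(m_1\|c_k\|-m_2)\Delta_k. \tag{4.2}$$

**Proof.** By compactness and Assumption 4.1, there are $\eta,\gamma>0$ such that, whenever $\|c_k\|\le\eta$, both $\|P_kg_k\|$ and the least singular value of $A_k$ are at least $\gamma$. We consider such an iteration and omit the subscript.

By (2.2) there is a vector $d^0$ with $\|d^0\|\le b_1\Delta$ and $\|c+A^Td^0\|\le\zeta$. After projection, we may assume that it lies in the range of $A$. Since $\zeta\le\|c\|$, both $d^0$ and $\bar d$ have length at most $2\|c\|/\gamma$. For $0<\tau<1$, put $\alpha=\tau(1-b_1)$ and

$$d'=(1-\tau)\bar d+\tau d^0-\sqrt\alpha\,\Delta\,\frac{Pg}{\|Pg\|}.$$

Convexity gives $\|c+A^Td'\|\le\zeta$, and orthogonality gives $\|d'\|^2\le[(1-\alpha)^2+\alpha]\Delta^2\le\Delta^2$. Therefore $q(d)\le q(d')$.

Let $T=g^T\hat d+\frac12d^TB\hat d$, so that $q(d)=g^T\bar d+T+O(\|c\|\Delta)$. If $G$ and $M$ are bounds on $\|g_k\|$ and $\|B_k\|$, then $q(d)\le q(d')$ implies

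$$T\le\big(2\tau G-\gamma\sqrt\alpha+\tfrac12\alpha M\Delta^*\big)\Delta+O(\|c\|\Delta).$$

We fix $\tau$ so small that the bracket is a negative constant $-m_2$. Next, (1.3) gives $A^T(g-A\lambda)=\theta\|c\|^2\lambda$, so $(g-A\lambda)^T\bar d=O(\|c\|^2\|d\|)$. Using also (4.1) and $\|c+\frac12A^Td\|\le\|c\|$, we obtain

$$L=T+O(\|c\|\,\|d\|). \tag{4.3}$$

This proves (4.2) when $\|c_k\|\le\eta$. On the other safe iterations $L_k=O(\Delta_k)$ and $\|c_k\|>\eta$, so it suffices to enlarge $m_1$. □

**Lemma 4.3.** *There are positive constants $\bar\sigma$ and $m_3$ such that every safe iteration satisfies*

$$\sigma_k\le\max\{\rho_k,2\bar\sigma\},\qquad D_k\le-m_3\Delta_k. \tag{4.4}$$

**Proof.** If $\|c_k\|\le m_2/(2m_1)$, then $L_k\le-\frac12m_2\Delta_k$. Hence $\sigma_k=\rho_k$ and $D_k\le-\frac12m_2\Delta_k$.

On the compact set $\{x\in K:\|c(x)\|\ge m_2/(2m_1)\}$, Assumption 4.1 gives $\|Ac\|\ge\gamma'$ for some $\gamma'>0$. Choose $\beta\in(0,b_2]$ so that $\beta\Delta^*\|A\|^2\le\gamma'$ on $K$. Substituting $d=-\beta\Delta_kA_kc_k/\|A_kc_k\|$ in the right-hand side of (2.2), we find

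$$V_k\ge2\beta\gamma'\Delta_k-\beta^2\Delta_k^2\|A_k\|^2\ge\beta\gamma'\Delta_k.$$

By (4.2), $2L_k/V_k$ is then at most a constant $\bar\sigma$. So (2.5) increases the parameter only if $\rho_k<\bar\sigma$, and the new value is at most $2\bar\sigma$. Finally, (2.8) gives $D_k\le-\frac12\rho_1\beta\gamma'\Delta_k$. □

**Theorem 4.4.** *Let $\lambda=\lambda^\theta$ with $\theta>0$, and consider an infinite run in which $\{x_k\}$ and $\{B_k\}$ are bounded.*

*(a) Under Rule W, $\{x_k\}$ has a critical limit point.*

*(b) Under Rule K, either $\{x_k\}$ has a critical limit point, or the rejected trial points accumulate at a feasible singular point. In particular, if all feasible points are regular, then some limit point of $\{x_k\}$ is a Kuhn–Tucker point or an infeasible stationary point of $\|c\|^2$.*

**Proof.** Suppose that the assertion is false. No iterate is critical, so Assumption 4.1 holds. In case (b), the trial points are bounded, lie outside $Z$ and do not accumulate at $Z$, so we may choose $\delta$ to make every iteration safe. Thus, in both cases, $\rho_k$ changes only on safe iterations. Every change at least doubles it. By Lemma 4.3, $\rho_k$ therefore has a constant value $\rho$ for large $k$, and $\sigma_k$ is bounded on the safe iterations.

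On these iterations, (4.1) shows that expression (2.9) is $O(\|d_k\|^2)$. Hence (4.4) gives $|r_k-1|=O(\|d_k\|)$. So there is $\delta'\in(0,\delta]$ such that, on any iteration, $\|d_k\|\le\delta'$ implies $r_k>0.9$. The radius is reduced only when $\Delta_k\ge\|d_k\|>\delta'$, and consequently

$$\Delta_k\ge\min\{\Delta_1,\delta'/4\}\quad\text{for all }k.$$

It follows from (2.6) that $r_k\ge0.1$ infinitely often.

For large $k$, every accepted step has $\sigma_k=\rho_{k+1}=\rho$. Hence $\phi(x_k;\rho)$ is eventually nonincreasing, and by (4.4) it falls by at least a fixed positive amount infinitely often. This contradicts the continuity of $\phi(\cdot\,;\rho)$ on $K$. □

Under the assumptions of Powell and Yuan all limit points are regular, so the critical limit point is a Kuhn–Tucker point and the test (2.7) is eventually satisfied for every $\varepsilon>0$. Their global convergence theorem therefore extends to $\lambda^\theta$. Case (B) of Theorem 3.3 shows that the second alternative in part (b) cannot be deleted.

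## 5. Local superlinear convergence

We now verify that neither modification harms the rate of convergence. The argument follows the plan of Section 4 of Powell and Yuan (1991), and it uses their local conditions.

**Assumptions 5.1.** The run is infinite, and $x_k$ converges to a regular Kuhn–Tucker point $x^*$. The Hessian $W$ of the Lagrangian at $x^*$ is positive definite on the null space of $A(x^*)^T$, and

$$\|P_k(B_k-W)d_k\|=o(\|d_k\|). \tag{5.1}$$

**Lemma 5.2.** *Let $\lambda=\lambda^\theta$ with $\theta\ge0$. Under Assumptions 5.1 and either rule, $d_k\to0$, the sequence $\{\sigma_k\}$ is bounded, and $D_k\le-m_4\|d_k\|^2$ for some $m_4>0$ and all large $k$.*

**Proof.** The accepted steps tend to zero, which proves $d_k\to0$ if there are finitely many rejections. It also shows that, for any $\varepsilon>0$, we have $\Delta_{k+1}\le\max\{\Delta_k,\varepsilon\}$ for large $k$. Each rejection divides the radius by at least four, so infinitely many rejections imply $\Delta_k\to0$. Hence $d_k\to0$ in both cases, and (4.1) and (4.3) are valid for large $k$.

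The vector $\bar d_k+s\hat d_k$ is feasible in (2.1) for $0\le s\le1$, and it is optimal at $s=1$. Hence $(g_k+B_kd_k)^T\hat d_k\le0$, which together with (5.1) gives

$$T_k\le-\tfrac12d_k^TB_k\hat d_k=-\tfrac12d_k^TW\hat d_k+o(\|d_k\|^2).$$

Since $\bar d_k=O(\|c_k\|)$, the second order condition and (4.3) provide positive constants $m_5$ and $m_6$ such that, for large $k$,

$$L_k\le(m_5\|c_k\|-m_6\|d_k\|)\|d_k\|.$$

If $\|c_k\|\le m_6\|d_k\|/(2m_5)$, then $\sigma_k=\rho_k$ and $D_k\le-\frac12m_6\|d_k\|^2$.

Otherwise, let $\gamma>0$ be a lower bound on the singular values of $A_k$ for large $k$. Substituting in (2.2) a multiple of the shortest solution of $c_k+A_k^Td=0$, we find

$$V_k\ge\|c_k\|\min\{\|c_k\|,\,b_2\gamma\Delta_k\}\ge m_7\|c_k\|\,\|d_k\|$$

for some $m_7>0$. Thus $2L_k/V_k$ is bounded above, which bounds $\sigma_k$ as in Lemma 4.3. The bound on $D_k$ follows from (2.8). □

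**Theorem 5.3.** *Let $\lambda=\lambda^\theta$ with $\theta\ge0$. Under Assumptions 5.1 and either rule, $r_k\to1$ and $x_k\to x^*$ Q-superlinearly.*

**Proof.** We differentiate the equation $A^T(g-A\lambda)=\theta\|c\|^2\lambda$ at $x^*$. The right-hand side has zero derivative there, so the Jacobian of $\lambda^\theta$ at $x^*$ is $(A^TA)^{-1}A^TW$. Hence

$$(\lambda_k^+-\lambda_k)^TA_k^Td_k=d_k^TW\bar d_k+o(\|d_k\|^2).$$

The first line on the right of (2.9) is $\frac12d_k^TWd_k+o(\|d_k\|^2)$. The last line is $o(\|d_k\|^2)$, because $\sigma_k$ is bounded and $c_k\to0$. Therefore

$$(r_k-1)D_k=\tfrac12d_k^T(W-B_k)\hat d_k+o(\|d_k\|^2)=o(\|d_k\|^2),$$

and Lemma 5.2 gives $r_k\to1$.

Eventually every step is accepted and the radius does not decrease, so $\zeta_k=0$ and $\|d_k\|<\Delta_k$. Then $c_k+A_k^Td_k=0$ and $P_k(g_k+B_kd_k)=0$. Put $e_k=x_k-x^*$. We have $c_k=A_k^Te_k+o(\|e_k\|)$ and $P_kg_k=P_kWe_k+o(\|e_k\|)$, so (5.1) implies

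$$\|A_k^Te_{k+1}\|+\|P_kWe_{k+1}\|=o(\|e_k\|+\|d_k\|).$$

By the second order condition, the left-hand side is at least a fixed positive multiple of $\|e_{k+1}\|$. Since $\|d_k\|\le\|e_k\|+\|e_{k+1}\|$, we conclude that $\|e_{k+1}\|=o(\|e_k\|)$. □

## 6. Discussion

Theorems 4.4 and 5.3 confirm that the main results of Powell and Yuan hold for the multiplier function (1.3), and that it is enough for the feasible points to be regular. Theorem 3.3 shows that regularity cannot be required only at the iterates and their limit points. Its case (C) shows that the search for a better exact multiplier function cannot succeed while the rest of the algorithm is unchanged.

The failures in Theorems 3.3 and 3.4 enter through the factor $c_k+\frac12A_k^Td_k$ in (2.4). If this factor were $c_k+A_k^Td_k$, as in Dennis et al. (1997), then $\lambda_k^+$ would not affect $\sigma_k$ when the linearized constraints are satisfied. The coefficient $\frac12$, however, supplies the cancellation in the proof of Theorem 5.3. Rule W preserves this cancellation and needs no extra evaluations. Allowing a penalty parameter to decrease is not a new idea (see Gomes, Maciel and Martínez, 1999). What we have shown is that Rule W and regularization together remove the rank assumption, while neither does so alone.

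Theorem 3.3 gives an open set of starting points for particular problems and a particular initial radius. Theorem 3.4 gives an open set of problems for particular starting points and matrices. We do not know whether failure can be stable in both senses when $B_k$ is the exact Hessian. Finally, Theorem 4.4 provides only one critical limit point, and this may be a feasible singular point at which no Lagrange multipliers exist.
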